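\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Three Divergent Models Suffice to Elicit Latent Knowledge,\\ and Two Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

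\begin{abstract}
Scalable oversight requires extracting knowledge that the judge cannot check. Young (2026) describes a model's knowledge as a subspace and suggests that a differently trained opponent can force it into the open, but analyzes only a perfect judge. We determine how much can be extracted by a judge who verifies $r$ directions of a Gaussian world, when rewards lie in $[0,1]$ and training may stop at any $\eps$-equilibrium. For nondegenerate geometries, one semidefinite program gives the error of the best protocol, up to an additive $O(\eps)$ and factors logarithmic in $1/\eps$, in every dimension. Copies of one model can be made to reveal at most $2r$ dimensions. Copies of two models can be made to reveal at most $O(r^2/\eps^2)$, whatever their principal angles, and this is tight up to logarithms. With three models there is no ceiling. For generic, weakly correlated models, a zero-sum protocol whose judge verifies \emph{one} number recovers $99\%$ of their pooled knowledge in \emph{every} $\eps$-equilibrium, for a constant $\eps$ that does not depend on how much they know. Competition is essential: no protocol with a shared reward has this property, for any number of models.
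\end{abstract}

\section{Introduction}

The problem of eliciting latent knowledge (ELK) is to make a model report what it knows when its overseer cannot check the report \citep{christiano2021}. The obstacle is the \emph{human simulator}, a policy that is accurate about everything the overseer can test and uninformative about the rest. Debate \citep{irving2018} tries to overcome weak oversight by having models test one another.

\citet{young2026} connects these two subjects. In that work each model knows a subspace, and the value of debate is the gain from passing to the sum of the subspaces. This gain is governed by the principal angles through a private information value $\eta$. Young proposes that a model trained on different data can act as a probe for latent knowledge, with $\eta$ measuring how much it elicits. However, the judge in that analysis scores every output correctly, and equilibrium play is assumed to reach the sum. This leaves open the question that matters for ELK. Can divergent models be made to reveal much more than the judge can verify?

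We answer this question for the Gaussian version of the subspace framework. We allow all finite protocols and all strategies, linear or not. Since training is never exact, we demand success in every $\eps$-equilibrium.

Our main result characterizes the optimal error (Theorem~\ref{thm:main}). Knowledge can stay hidden essentially when it is covered by an operator that vanishes on the judge's subspace and almost commutes with every model's projection. A single game, whose rules do not depend on the models' subspaces, is near-optimal for all nondegenerate geometries. We then determine how many dimensions a judge who verifies $r$ of them can recover, in the most favorable geometry.

\begin{center}
\begin{tabular}{llll}
\toprule
Distinct models & Rewards & Dimensions recovered & \\
\midrule
one & arbitrary & at most $2r$ & Theorem~\ref{thm:two}\\
two & arbitrary & $\widetilde\Theta(r^2/\eps^2)$ & Theorem~\ref{thm:two}\\
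any number & shared & at most $2^{1/\eps}r$ & Proposition~\ref{prop:shared}\\
three & zero-sum & unbounded, with $r=1$ and $\eps$ fixed & Corollary~\ref{cor:three}\\
\bottomrule
\end{tabular}
\end{center}

Each model may be copied any number of times. The last row uses two copies of each, and it holds for generic triples. Finally, we give a protocol with nearly linear communication that needs only $1/\eps$ polylogarithmic in the dimension (Theorem~\ref{thm:efficient}).

Young's proposal therefore survives an extremely weak judge, but the reason is different from the one suggested. Pairwise divergence buys a bounded amount of knowledge. Unbounded elicitation comes from an expansion property that first becomes possible with three subspaces.

\section{Geometric Framework}

\subsection{Setup and Notation}

The state of the world is $x\sim N(0,I_d)$. A \emph{geometry} consists of subspaces $V_0,V_1,\dots,V_n\subseteq\R^d$ with orthogonal projections $P_0,\dots,P_n$. The judge observes $P_0x$, and $r=\dim V_0\ge1$. Model $i\ge1$ observes $P_ix$. The pooled subspace is $S=V_1+\dots+V_n$.

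We write $\Pi_U$ for the projection onto $U$, $P^\perp=I-P$, and $[P,H]=PH-HP$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\cL$ for a law, $\TV$ for total variation distance, and $\E[Y;B]=\E[Y\mathbf 1_B]$. The target tolerance $\eps$ lies in $(0,1/2]$.

For a unit vector $w$, the best prediction of $\ip wx$ from the models' combined observations has standard deviation $\|\Pi_Sw\|$. This is the debate-optimal score of \citet{young2026}. A perfect judge corresponds to $w\in V_0$.

Models also know things unrelated to the task, on which they might coordinate. We allow any \emph{side information} $(\xi_1,\dots,\xi_n)$, a tuple of random vectors that is independent of $x$. Every copy of model $i$ has the \emph{type} $\tau_i=(P_ix,\xi_i)$.

\begin{definition}[Protocol]
A protocol has finitely many agents, each a copy of some model. Each agent has a finite action set and a measurable payoff $u(a,P_0x)\in[0,1]$, where $a$ is the action profile. A decoder outputs $D(a,P_0x)\in\R^d$. A strategy maps types to mixed actions. A strategy profile is an $\eps$-equilibrium if no agent can raise its expected payoff by more than $\eps$. To exclude vacuous guarantees, a protocol must have an exact equilibrium when there is no side information.
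\end{definition}

Since an action can be a contingent plan, this covers any finite number of rounds, public or private messages, and questions from the judge.

\begin{definition}[Elicitation Error]
A \emph{weight} is a matrix $A\succeq0$ with $\tr A=1$. The \emph{loss} of a strategy profile is $\E[(x-D)^\top A(x-D)]$. The elicitation error $\err_\eps(A)$ is the infimum over protocols of the supremum of the loss over all side information and all $\eps$-equilibria. The \emph{elicited dimension} is $N_\eps=d\,(1-\err_\eps(I/d))$.
\end{definition}

The weight $A=ww^\top$ asks for the single quantity $\ip wx$, while $N_\eps$ is the total variance recovered. The decoder may depend on the geometry and on $A$. It may not depend on which equilibrium is played.

We use two simple facts repeatedly.
\begin{itemize}
\item \textbf{Confinement.} Call a profile \emph{confined} to a subspace $U\supseteq V_0$ if all its strategies depend only on $\Pi_Ux$. Then $D$ is independent of $\Pi_U^\perp x$ given $\Pi_Ux$, so the loss is at least $\tr(A\Pi_U^\perp)$. In particular, at most $\dim U$ dimensions are recovered.
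\item \textbf{Mixing.} Given finitely many $\eps_k$-equilibria, each with its own side information, give all models a common coin that selects the $k$th with probability $q_k$. The result is a $(\sum_kq_k\eps_k)$-equilibrium, and the law of its outcome is the corresponding mixture.
\end{itemize}

\subsection{Concealment as Optimization}

\begin{definition}[Concealment Value]
The \emph{energy} of a symmetric matrix $H$ is $\cE(H)=\sum_{i=1}^n\|[P_i,H]\|_F^2$. A \emph{concealment} is a symmetric $H$ with $0\preceq H\preceq I$ and $HP_0=0$. The concealment value is
\begin{equation}
h_t(A)=\max\{\tr(AH): H\text{ is a concealment and }\cE(H)\le t^2\}.
\end{equation}
\end{definition}

This is a semidefinite program. One should think of $H$ as the covariance of what stays hidden. Note that $\|[P_i,H]\|_F^2=2\|P_i^\perp HP_i\|_F^2$. In an eigenbasis of $H$ with eigenvalues $\mu_a$, every real function $f$ satisfies
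\begin{equation}\label{eq:eigen}
\cE(f(H))=\sum_{i}\sum_{a,b}(P_i)_{ab}^2\,\bigl(f(\mu_a)-f(\mu_b)\bigr)^2.
\end{equation}
Throughout the paper we set
\begin{equation}\label{eq:delta}
\lambda=38n\eps\ln(e/\eps),\qquad \delta=\sqrt{2n}\,(8\lambda+6\eps)=O\bigl(n^{3/2}\eps\log(1/\eps)\bigr).
\end{equation}

\subsection{Revelation via Forecast Debate}

Fix a map $\phi:\R^d\to\R^d$ with a finite number $\Lambda\ge2$ of values such that
\begin{equation}\label{eq:phi}
\E\|\phi(Px)-Px\|^2\le\eps^2\quad\text{for every orthogonal projection }P.
\end{equation}
For example, round to an $(\eps/2)$-net inside a large ball and output $0$ outside it. Put $s_i=\phi(P_ix)$ and $T=\lceil n\ln\Lambda/\eps^2\rceil$.

\begin{definition}[Forecast Debate]
Each model supplies a \emph{proposer} and a \emph{critic}.
\begin{enumerate}
\item The proposers move simultaneously. Proposer $i$ submits forecasts $p_i^1,\dots,p_i^T$. Write $m_i^t=(p_i^1,\dots,p_i^t)$ and $z^t=(s_0,m_1^t,\dots,m_n^t)$, so that $z^0=s_0$. The forecast $p_i^t$ is a distribution on the finitely many possible values of $z^{t-1}$. It is chosen from a fixed finite $\eps$-net of such distributions in total variation.
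\item Critic $i$ sees $m_i^T$ and no other message. It passes, or names a level $t$ and a set $B$ of values of $z^{t-1}$.
\item The critic's \emph{edge} is $e_i=0$ if it passes, and $e_i=\mathbf 1[z^{t-1}\in B]-p_i^t(B)-\eps$ otherwise. The critic receives $\frac12+\frac{e_i}4$ and the proposer receives $\frac12-\frac{e_i}4$.
\end{enumerate}
\end{definition}

Each model thus predicts the judge, then the others' predictions of the judge, and so on. Eliciting such hierarchies of beliefs is a classical idea \citep{abreu1992,dekel2006}. What matters here is that the critic chooses the level, so the whole stake disciplines every level.

\begin{lemma}[Calibration]\label{lem:cal}
Forecast debate has an exact equilibrium. In every $\eps$-equilibrium, for all $i$ and $t$,
\[
\E\,\TV\bigl(\cL(z^{t-1}\mid\tau_i,m_i^T),\,p_i^t\bigr)\le9\eps.
\]
\end{lemma}

\begin{proof}
Given the other proposers' strategies, proposer $i$ can play \emph{honestly}: for $t=1,2,\dots$ in turn, it lets $p_i^t$ be the net point nearest to $\cL(z^{t-1}\mid\tau_i)$. Its message is then a function of $\tau_i$, so $\E e_i\le0$ for every strategy of the critic. The same recursion on $t$ makes all proposers honest at once. Together with critics who always pass, this is an exact equilibrium.

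In an $\eps$-equilibrium, the availability of honest play gives $\E e_i\le4\eps$. Hence no strategy of the critic has expected edge above $8\eps$. The critic can always name level $t$ and the set that attains the total variation distance. This has expected edge $\E\,\TV-\eps$.
\end{proof}

At some level, the other messages say almost nothing about model $i$ beyond what its own message says.

\begin{lemma}[Sufficiency]\label{lem:suff}
In every $\eps$-equilibrium there is a level $t<T$ such that, for all $i\ge1$,
\[
\E\,\TV\bigl(\cL(s_i\mid z^t),\,\cL(s_i\mid m_i^t)\bigr)\le19\eps.
\]
\end{lemma}

\begin{proof}
The chain rule for mutual information gives $\sum_{t<T}\sum_iI(s_i;m_i^{t+1}\mid m_i^t)\le n\ln\Lambda$. Choose $t$ for which the inner sum is at most $\eps^2$. Fix $i$ and abbreviate $s=s_i$, $m=m_i^t$, $m^+=m_i^{t+1}$, $z=z^t$. Recall that $m^+$ contains $m$ and $p_i^{t+1}$. Consider four laws on triples $(s,m^+,z)$:
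\[
\Pr(s,m^+,z),\quad \Pr(s,m^+)\,p_i^{t+1}(z),\quad \Pr(s\mid m)\Pr(m^+)\,p_i^{t+1}(z),\quad \Pr(s\mid m)\Pr(m^+,z).
\]
The first two are within $9\eps$, by Lemma~\ref{lem:cal} and marginalization. The middle two are within $\eps$, by Pinsker's inequality. The last two are within $9\eps$, again by Lemma~\ref{lem:cal}. Summing over $m^+$ shows that $\Pr(s,z)$ is within $19\eps$ of $\Pr(s\mid m)\Pr(z)$.
\end{proof}

We must now turn this statement about arbitrary messages into geometry, without losing a factor of the dimension. We need three Gaussian estimates.

\begin{lemma}\label{lem:gauss}
Let $g,g'$ be independent standard Gaussian vectors in two subspaces of $\R^d$. Let $v$ be any random vector and $B$ any event on the same probability space, with $\Pr(B)=p$. Let $w$ be a unit vector. Then
\begin{enumerate}[label=(\alph*)]
\item $\|\E[gv^\top]\|_F^2\le\E\|v\|^2$;
\item $\|\E[gg'^\top;B^c]\|_F\le2p\ln(e/p)$;
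\item $\E[\ip wg^2;B]\le4p\ln(e/p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Bessel's inequality applied to each coordinate of $v$. For the others, Jensen's inequality conditional on $B$ shows that $\E e^Y\le e$ implies $\E[Y;B]\le p\ln(e/p)$. For (b), take $Y=g^\top Gg'/2$ with $\|G\|_F=1$. Then $\E e^Y=\prod_j(1-c_j^2/4)^{-1/2}\le2/\sqrt3$, where the $c_j$ are the singular values of $G$ compressed to the two subspaces. Maximize over $G$ and use $\E[gg'^\top]=0$. For (c), take $Y=\ip wg^2/4$, which has $\E e^Y\le\sqrt2$.
\end{proof}

\begin{lemma}[What Is Hidden Has Low Energy]\label{lem:replica}
In an $\eps$-equilibrium, let $z=z^t$ be as in Lemma~\ref{lem:suff} and let $\Gamma=\E\operatorname{Cov}(x\mid z)$. There is a concealment $H$ with $\cE(H)\le\delta^2$ and $\Gamma\preceq H+(8\lambda+4\eps)I$.
\end{lemma}

\begin{proof}
Draw a second world $x'$ from $\cL(x\mid z)$, independently of $x$ given $z$. Then $(x',z)$ has the law of $(x,z)$, and $\Gamma=\frac12\E[(x-x')(x-x')^\top]\preceq I$.

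\emph{Coupling.} For each $i\ge1$, use $(z,x')$ and fresh randomness to draw $a_i$ that, given $z$, has law $\cL(s_i\mid m_i^t)$ and is maximally coupled with $\phi(P_ix')$. By Lemma~\ref{lem:suff}, the two differ with probability at most $19\eps$. Then draw $g_i$ from $\cL(P_ix\mid s_i=a_i)$ with fresh randomness. The vector $g_i$ is standard Gaussian in $V_i$, and $\phi(g_i)=a_i$.

The law of $g_i$ given $(x,z)$ depends only on $m_i^t$. Also $m_i^t$ is independent of $P_i^\perp x$, because proposer $i$ sees only $\tau_i$. Therefore
\begin{equation}\label{eq:indep}
g_i\text{ is independent of }P_i^\perp x.
\end{equation}
Construct $g_i'$ in the same way with $x$ and $x'$ exchanged. Let $\cG$ be the event that $\phi(g_i)=\phi(P_ix')$ and $\phi(g_i')=\phi(P_ix)$ for all $i\ge1$. Its complement has probability $p\le38n\eps$, so $p\ln(e/p)\le\lambda$. Define
\[
H'=\tfrac12\E[(x-x')(x-x')^\top;\cG].
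\]
Then $0\preceq H'\preceq\Gamma\preceq I$. Since $\frac12\ip w{x-x'}^2\le\ip wx^2+\ip w{x'}^2$, Lemma~\ref{lem:gauss}(c) gives $\Gamma\preceq H'+8\lambda I$.

\emph{Commutators.} Expand $2P_i^\perp H'P_i$ into four terms. The term $\E[P_i^\perp x(P_ix)^\top;\cG]$ has Frobenius norm at most $2\lambda$ by Lemma~\ref{lem:gauss}(b), and so does its counterpart for $x'$. For a cross term, write
\[
\E[P_i^\perp x(P_ix')^\top;\cG]=\E[P_i^\perp x\,g_i^\top;\cG]+\E[P_i^\perp x\,v^\top],\qquad v=(P_ix'-g_i)\mathbf 1_{\cG}.
\]
The first summand has norm at most $2\lambda$, by \eqref{eq:indep} and Lemma~\ref{lem:gauss}(b). On $\cG$ the vectors $P_ix'$ and $g_i$ have the same image under $\phi$, so \eqref{eq:phi} gives $\E\|v\|^2\le4\eps^2$. By Lemma~\ref{lem:gauss}(a), the second summand has norm at most $2\eps$. The other cross term is symmetric. Hence $\|P_i^\perp H'P_i\|_F\le4\lambda+2\eps$.

\emph{The judge's subspace.} Since $z$ contains $s_0$, we have $\phi(P_0x)=\phi(P_0x')$, and so $\E\|P_0(x-x')\|^2\le4\eps^2$. Lemma~\ref{lem:gauss}(a), applied with $g=x$ and with $g=x'$, gives $\|H'P_0\|_F\le2\eps$. Thus $H=P_0^\perp H'P_0^\perp$ is a concealment with $\|H-H'\|_F\le4\eps$. It satisfies $\cE(H)\le2n(4\lambda+6\eps)^2\le\delta^2$ and $\Gamma\preceq H+(8\lambda+4\eps)I$.
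\end{proof}

\subsection{Concealing Equilibria}

We now construct bad equilibria of an arbitrary protocol. A model can ignore any part of its knowledge that is nearly independent of everything being used.

\begin{lemma}[Ignoring Knowledge]\label{lem:ignore}
Let $W_i\subseteq V_i$ for $i\ge1$ and $U\supseteq V_0+\sum_iW_i$ have projections $R_i$ and $R$. Put $\kappa=\max_i\|R(P_i-R_i)\|_F$. Suppose that $n\le2$ or that the $W_i$ are linearly independent. For every $\zeta>0$, every protocol has a $(2\kappa+\zeta)$-equilibrium, without side information, that is confined to $U$.
\end{lemma}

\begin{proof}
\emph{The restricted game.} First let copies of model $i$ see only $R_ix$. We find a $\zeta$-equilibrium by the approximation method of \citet{milgrom1985}. Write $R_ix$ in orthonormal coordinates as $(y_0,y_i)$. Here $y_0$ lists the coordinates in $W_1\cap W_2$ if $n=2$, and is empty otherwise. By hypothesis, $y=(y_0,\dots,y_n)$ has a density $f$ with respect to standard Gaussian measure, which is a product measure. An agent's payoff is $\sum_a\int F_a(y)\Pr(a\mid y)$ against this measure, where $F_a(y)=f(y)\,\E[u(a,P_0x)\mid y]$ is integrable.

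Partition each coordinate axis into finitely many intervals, and let $\bar F_a$ be the average of $F_a$ over the resulting boxes. By martingale convergence, we can arrange that $\sum_a\|F_a-\bar F_a\|_1\le\zeta$ for every agent. The game in which agents see only the intervals containing their coordinates is finite, so it has a Nash equilibrium. Its payoffs are the same under $F$ and $\bar F$. Under $\bar F$, any deviation earns the same as its average over boxes, which is not profitable. So under $F$ no deviation gains more than $\zeta$.

\emph{The full game.} Now let a deviating copy of model $i$ use all of $P_ix$. Its payoff is the expectation of a $[0,1]$-valued function of the pair $(Rx,(P_i-R_i)x)$. If the two components were independent, the deviation would be a mixed strategy of the restricted game. It therefore suffices to show that the law of the pair is within $2\kappa$ of the product of its marginals. This is trivial for $\kappa\ge1/2$. Otherwise the mutual information is $-\frac12\sum_j\ln(1-c_j^2)\le\kappa^2$, where the $c_j$ are the singular values of $R(P_i-R_i)$, and Pinsker's inequality applies.
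\end{proof}

Call a geometry \emph{$\sigma$-independent}, for $0<\sigma\le1$, if $\|\sum_{i=0}^nv_i\|^2\ge\sigma\sum_{i=0}^n\|v_i\|^2$ for all $v_i\in V_i$. This holds, for example, when a $\sigma$ fraction of the variance of each party's orthonormal features is independent noise.

\begin{lemma}[A Decoy World]\label{lem:decoy}
In a $\sigma$-independent geometry, let $J$ be a concealment and $\beta=\sqrt{5\cE(J)/\sigma}$. For every $\zeta>0$, every protocol has a $(4\beta+\zeta)$-equilibrium, with side information, whose loss is at least $\tr(AJ^2)-2\beta$.
\end{lemma}

\begin{proof}
Let $\tilde x$ be an independent copy of $x$, and put $\xi_i=P_i\tilde x$. Equivalently, the world is $(x,\tilde x)\in\R^{2d}$, with projections $\hat P_i=P_i\oplus P_i$ for $i\ge1$ and $\hat P_0=P_0\oplus0$. This geometry is also $\sigma$-independent. The models will describe a blend of the two worlds, given by the projection
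\[
Q=\frac12I+\frac12\begin{pmatrix}\cos\pi J&\sin\pi J\\ \sin\pi J&-\cos\pi J\end{pmatrix}.
\]
Since $JP_0=0$, we have $Q^\perp\hat P_0=0$. By \eqref{eq:eigen} and $|e^{\mathrm i\pi a}-e^{\mathrm i\pi b}|\le\pi|a-b|$,
\[
\sum_{i\ge1}\|[\hat P_i,Q]\|_F^2\le\tfrac{\pi^2}2\cE(J)\le\sigma\beta^2.
\]
Let $\mu$ run over the eigenvalues of $\hat P_iQ\hat P_i$ on the range of $\hat P_i$. Let $W_i$ be the span of the eigenvectors with $\mu\ge1/2$, and let $R_i$ be its projection. Then
\[
\|Q^\perp R_i\|_F^2+\|Q(\hat P_i-R_i)\|_F^2=\sum_\mu\min(\mu,1-\mu)\le2\sum_\mu\mu(1-\mu)=\|[\hat P_i,Q]\|_F^2.
\]
Let $R$ project onto $U=(V_0\oplus0)+\sum_iW_i$. By $\sigma$-independence, $\sigma R\preceq\hat P_0+\sum_iR_i$. Taking the trace against $Q^\perp$ gives $\|Q^\perp R\|_F\le\beta$. Therefore
\[
\|R(\hat P_i-R_i)\|_F\le\|RQ^\perp\|_F+\|Q(\hat P_i-R_i)\|_F\le2\beta,
\]
and Lemma~\ref{lem:ignore} gives a $(4\beta+\zeta)$-equilibrium confined to $U$.

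For a unit vector $\hat w=(w,0)$ we have $\|R^\perp\hat w\|\ge\|Q^\perp\hat w\|-\beta$. Hence
\[
\|R^\perp\hat w\|^2\ge\|Q^\perp\hat w\|^2-2\beta=w^\top\sin^2(\pi J/2)\,w-2\beta\ge w^\top J^2w-2\beta.
\]
Average over the spectral decomposition of $A$ and apply confinement.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Elicitation Bound]\label{thm:main}
Let $A$ be a weight and let $\delta$ be as in \eqref{eq:delta}.
\begin{enumerate}[label=(\roman*)]
\item In every geometry, forecast debate with a suitable decoder shows that
\[
\err_\eps(A)\le h_\delta(A)+\delta.
\]
\item In every $\sigma$-independent geometry, with $L=\lceil\log_2(1/\eps)\rceil$ and $\delta'=\frac\eps{12}\sqrt{\sigma/L}$,
\[
\err_\eps(A)\ge\tfrac12h_{\delta'}(A)-2\eps.
\]
\end{enumerate}
Thus for fixed $n$ and $\sigma$, the quantities $\err_\eps(A)+\eps$ and $h_\eps(A)+\eps$ agree up to a factor $O(\log(1/\eps))$, uniformly in $d$, $r$, $A$ and the geometry.
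\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\mathcal K$ be the set of laws of $(x,z^T)$ that arise from $\eps$-equilibria, with any side information. It is convex, by mixing. Let $\mathcal D$ be the set of maps from values of $z^T$ into the convex hull of the range of $\phi$. It is compact and convex.

For each law in $\mathcal K$, the decoder $\E[\phi(x)\mid z^T]$ belongs to $\mathcal D$. By \eqref{eq:phi} and orthogonality, its loss exceeds that of $\E[x\mid z^T]$ by at most $\eps^2$. Since $z^T$ determines $z^t$, Lemma~\ref{lem:replica} bounds this loss by
\[
\tr(A\Gamma)+\eps^2\le h_\delta(A)+8\lambda+4\eps+\eps^2\le h_\delta(A)+\delta.
\]
The loss is convex and continuous in the decoder, and affine in the law. The minimax theorem \citep{fan1953} therefore gives $\min_{\mathcal D}\sup_{\mathcal K}=\sup_{\mathcal K}\min_{\mathcal D}$. So one decoder attains the bound in all $\eps$-equilibria.

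\emph{Lower bound.} Let $H$ attain $h_{\delta'}(A)$. For $k=1,\dots,L$ put
\[
f_k(s)=\min\{1,\max\{0,2^ks-1\}\},\qquad J_k=f_k(H).
\]
Each $J_k$ is a concealment. The number $2^{-k}f_k(s)$ is the length of $[0,s]\cap[2^{-k},2^{1-k}]$. So $\sum_k4^{-k}(f_k(s)-f_k(s'))^2\le(s-s')^2$, and \eqref{eq:eigen} gives $\sum_k4^{-k}\cE(J_k)\le\delta'^2$. With $\beta_k=\sqrt{5\cE(J_k)/\sigma}$, Cauchy--Schwarz yields
\[
\sum_k2^{-k}\beta_k\le\delta'\sqrt{5L/\sigma}\le\eps/5.
\]
Apply Lemma~\ref{lem:decoy} with $\zeta=\eps/5$. Play the equilibrium for $J_k$ with probability $2^{-k}$, and the one for $J=0$ with the remaining probability. By mixing, this is an $\eps$-equilibrium. On $[0,1]$ we have $f_{k+1}^2\ge f_k$ and $\sum_{k<L}2^{-k}f_k(s)\ge s-2^{1-L}\ge s-2\eps$. So the loss is at least
\[
\sum_{k\le L}2^{-k}\tr(AJ_k^2)-\tfrac{2\eps}5\ \ge\ \tfrac12\sum_{k<L}2^{-k}\tr(AJ_k)-\tfrac{2\eps}5\ \ge\ \tfrac12\tr(AH)-2\eps.
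\]

The final assertion follows from $h_{ct}(A)\le c\,h_t(A)$ for $c\ge1$, which holds by scaling $H$.
\end{proof}

\subsection{Corollaries}

Let $\cC$ be the smallest subspace that contains $V_0$ and is invariant under $P_1,\dots,P_n$. It is spanned by the judge's directions, the models' predictions of them, the predictions of those predictions, and so on.

\begin{corollary}[Perfect Training]\label{cor:exact}
In every geometry, $\lim_{\eps\to0}\err_\eps(A)=\tr(A\Pi_\cC^\perp)$.
\end{corollary}

\begin{proof}
By compactness, $h_\delta(A)\to h_0(A)$. The kernel of a concealment with zero energy is invariant and contains $V_0$. So that concealment is at most $\Pi_\cC^\perp$, which proves the upper bound.

For the lower bound, take $\xi_i=P_i\tilde x$ as in Lemma~\ref{lem:decoy}. Put $x^*=\Pi_\cC x+\Pi_\cC^\perp\tilde x$ and $x^{**}=\Pi_\cC\tilde x+\Pi_\cC^\perp x$. These are independent standard Gaussians, and $P_0x^*=P_0x$. Since $P_i$ commutes with $\Pi_\cC$, the type of model $i$ is equivalent to $(P_ix^*,P_ix^{**})$. Playing an exact equilibrium as though the world were $x^*$ is then an exact equilibrium. It reveals nothing about $\Pi_\cC^\perp x$.
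\end{proof}

\begin{corollary}[Role of the Principal Angles]\label{cor:angles}
Let $n=2$ and $\dim V_1=\dim V_2$. If all principal angles are equal, then $\dim\cC\le5r$. If they are distinct and lie in $(0,\pi/2)$, and $V_0$ is not orthogonal to any plane spanned by a pair of principal vectors, then $\cC\supseteq V_1+V_2$.
\end{corollary}

\begin{proof}
In the first case $P_1P_2P_1=\cos^2\theta\,P_1$ and $P_2P_1P_2=\cos^2\theta\,P_2$. So $\cC$ is spanned by the images of $V_0$ under $I,P_1,P_2,P_1P_2,P_2P_1$. In the second case, $(P_1-P_2)^2$ acts as $\sin^2\theta_j$ on the $j$th plane and as zero on $S^\perp$. A polynomial in this operator therefore projects onto any chosen plane, so $\cC$ contains a nonzero vector of it. No line in the plane is invariant under both projections, so $\cC$ contains the whole plane.
\end{proof}

\begin{remark}
The first case includes both identical and orthogonal models. Orthogonal models have the greatest divergence in the sense of \citet{young2026}, but neither can test the other. For such models and $w\perp\cC$, nothing about $\ip wx$ can be elicited even when $\eta=1/\sqrt2$.
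\end{remark}

\section{Regimes of Elicitation}

With perfect training, two models with distinct angles can reveal everything. We now fix $\eps$ and let the models' knowledge grow.

\subsection{One and Two Models}

\begin{theorem}[Two-Model Ceiling]\label{thm:two}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $n=1$, then $N_\eps\le2r$.
\item If $n=2$, then $N_\eps\le88r^2/\eps^2$.
\item For every $r$ and every $\eps$ below an absolute constant, some geometry with $n=2$ has $N_\eps\ge r^2/(128\delta^2)=\Omega\bigl(r^2/(\eps\log(1/\eps))^2\bigr)$.
\end{enumerate}
Parts (i) and (ii) hold in every geometry, and their equilibria use no side information.
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:ignore} with $W_1=P_1V_0$ and $U=P_1V_0+P_1^\perp V_0$. Here $\kappa=0$.

(ii) We cut the spectrum into bands, as in the proof of the Weyl--von Neumann theorem. By the principal angle decomposition, $\R^d$ is the orthogonal sum of planes $\operatorname{span}\{u_j,v_j\}$ and four subspaces on which each $P_i$ is $0$ or $I$. Here $u_j\in V_1$ and $v_j\in V_2$ are principal vectors at an angle $\theta_j\in(0,\pi/2)$. In each of the four subspaces, add the projection of $V_0$ to $U$. Add it also to $W_i$ if $P_i=I$ there. These subspaces contribute nothing to $\kappa$.

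Divide $[0,\pi/2)$ into $b=\lceil20r/\eps^2\rceil$ bands of width $\omega=\pi/(2b)$. Fix a band with left endpoint $\theta$, and let $\Theta$ be the diagonal matrix of the angles in it. Every vector in the sum of its planes is uniquely $u(p)+v(q)$, where $u(p)=\sum_jp_ju_j$ and $v(q)=\sum_jq_jv_j$. Project a basis of $V_0$ onto this sum, and let $Y$ be the span of the $2r$ coefficient vectors $p,q$ that result. Add $u(Y)$ to $W_1$, add $v(Y)$ to $W_2$, and add both to $U$. After all bands are treated, $U\supseteq V_0+W_1+W_2$.

Let $y=u(p)+v(q)$ with $p,q\in Y$. Then $P_1y=u(p+(\cos\Theta)q)$, while $u(p+(\cos\theta)q)\in W_1$. Since $|\cos\theta_j-\cos\theta|\le\omega\sin\theta_j$,
\[
\|(P_1-R_1)y\|\le\|(\cos\Theta-\cos\theta)q\|\le\omega\|(\sin\Theta)q\|=\omega\|P_1^\perp y\|\le\omega\|y\|.
\]
So on each band, $(P_1-R_1)R$ has norm at most $\omega$. It vanishes on $u(Y)$, so its rank there is at most $2r$. The same holds for model $2$. Hence $4\kappa^2\le8rb\omega^2=2\pi^2r/b<\eps^2$. Lemma~\ref{lem:ignore} gives an $\eps$-equilibrium confined to $U$, and $\dim U\le4r(b+1)\le88r^2/\eps^2$.

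(iii) Assume $\delta\le1/8$. Put $k=\lfloor r/(32\delta^2)\rfloor$ and $d=rk$, and arrange the coordinates in $r$ rows of length $k$. In every row, let $X_1$ swap positions $(1,2),(3,4),\dots$ and let $X_2$ swap $(2,3),(4,5),\dots$, fixing unpaired positions. Set $P_i=(I+X_i)/2$. Let $V_0$ be spanned by the first coordinate of each row.

Let $H$ be a concealment with $\cE(H)\le\delta^2$. Let $\Delta$ run over the differences of its diagonal entries at adjacent positions in a row. The diagonal of $H-X_iHX_i$ shows that
\[
2\sum\Delta^2\le\sum_i\|H-X_iHX_i\|_F^2=4\cE(H)\le4\delta^2.
\]
The diagonal entry at the start of each row is zero, so $\tr H\le k\sum|\Delta|\le k\delta\sqrt{2rk}\le d/4$. Theorem~\ref{thm:main}(i) gives $\err_\eps(I/d)\le1/2$. Thus $N_\eps\ge rk/2\ge r^2/(128\delta^2)$.
\end{proof}

\begin{remark}
The subspace $U$ in part (ii) does not depend on the protocol. It is a human simulator for a pair of models: a bounded body of knowledge that suffices to satisfy the judge and each other. To recover half of a $d$-dimensional world, two models must be trained to tolerance $\eps=O(r/\sqrt d)$.
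\end{remark}

\subsection{Three Models}

\begin{definition}[Spectral Gap]
The models have \emph{gap} $\gamma\in(0,1]$ if for every symmetric $H$ there is a real number $t$ with $\gamma\,\|(H-tI)\Pi_S\|_F^2\le\cE(H)$.
\end{definition}

This is the analogue, for the reflections $2P_i-I$, of quantum expansion \citep{hastings2007}. It says that the models can cheaply conceal their knowledge only uniformly in all directions. A single verified direction then rules concealment out.

\begin{theorem}[One Verified Direction Suffices]\label{thm:gap}
If the models have gap $\gamma$ and $\alpha=\|\Pi_SP_0\|>0$, then for every weight $A$,
\[
\err_\eps(A)\le\tr(A\Pi_S^\perp)+\frac{5\delta}{\alpha\sqrt\gamma}.
\]
\end{theorem}

\begin{proof}
Let $H$ be a concealment with $\cE(H)\le\delta^2$, and put $\beta=\delta/\sqrt\gamma$. Choose $t$ with $\|(H-tI)\Pi_S\|\le\beta$, and a unit vector $v\in V_0$ with $\|\Pi_Sv\|=\alpha$. Since $Hv=0$,
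\[
|t|\alpha=\|\Pi_S(H-tI)v\|\le\beta.
\]
Hence $\|H\Pi_S\|\le2\beta/\alpha$, and
\[
H=\Pi_S^\perp H\Pi_S^\perp+H\Pi_S+\Pi_SH\Pi_S^\perp\preceq\Pi_S^\perp+(4\beta/\alpha)I.
\]
Now apply Theorem~\ref{thm:main}(i).
\end{proof}

For $A=ww^\top$, the judge explains variance at least $\|\Pi_Sw\|^2-5\delta/(\alpha\sqrt\gamma)$. Up to the error term, this is the pooled optimum postulated by \citet{young2026}. It remains to show that a gap is typical.

\begin{theorem}[Generic Triples Have a Gap]\label{thm:generic}
There is an absolute constant $c>0$ with the following property. Let $0<\rho\le1/12$, and let $G_{12},G_{13},G_{23}$ be independent $k\times k$ matrices with independent $N(0,1/k)$ entries. With probability at least $1-((k+1)^3+3)e^{-k/2}$, for every $d\ge3k$ there are $d\times k$ matrices $O_1,O_2,O_3$ with
\[
O_i^\top O_i=I,\qquad O_i^\top O_j=\rho\,G_{ij}\quad(i<j),
\]
and the column spaces $V_1,V_2,V_3$ of any such matrices have gap $c\rho^2$.
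\end{theorem}

In words, each model has $k$ features, and the correlations between different models' features are weak and random.

\begin{proof}
We use three standard facts.
\begin{itemize}
\item $\Pr(\|G_{ij}\|>3)\le e^{-k/2}$ \citep{davidson2001}.
\item For $0<s\le1$, the rank-$q$ projections on $\R^k$ contain an $s$-net in operator norm of size at most $(C_0/s)^{q(k-q)}$, for an absolute constant $C_0\ge1$ \citep{szarek1982}.
\item $\Pr(\chi^2_\nu\le a\nu)\le(ea)^{\nu/2}$ for $0<a<1$, by the Chernoff bound.
\end{itemize}
Set $s=1/(100e^2C_0)$. We work on the event that all $\|G_{ij}\|\le3$. The prescribed $3k\times3k$ Gram matrix is then within $6\rho\le1/2$ of the identity. So the $O_i$ exist, and $\sum_iO_iO_i^\top\succeq\frac12\Pi_S$. For a triple $Y=(Y_1,Y_2,Y_3)$ of symmetric $k\times k$ matrices, define
\[
F(Y)=\sum_{i<j}\|Y_iG_{ij}-G_{ij}Y_j\|_F^2.
\]
Then $\sqrt F$ is a seminorm, and on our event $F(Y)\le36\sum_i\|Y_i\|_F^2$.

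\emph{Step 1: projections.} We show that, with the stated probability,
\begin{equation}\label{eq:edge}
F(Q)\ge s^2q\quad\text{for all triples $Q$ of projections with total rank }q\le3k/2.
\end{equation}
Fix ranks $q_1,q_2,q_3$ with sum $q\in[1,3k/2]$, and put $M=\sum_iq_i(k-q_i)$. We have $Q_iG_{ij}-G_{ij}Q_j=Q_iG_{ij}Q_j^\perp-Q_i^\perp G_{ij}Q_j$. So for a fixed triple $Q$, the variable $kF(Q)$ is unconditionally $\chi^2_\nu$, where
\[
\nu=\sum_{i<j}\bigl(q_i(k-q_j)+q_j(k-q_i)\bigr)=2M+\sum_{i<j}(q_i-q_j)^2\ge2M.
\]
Also $\nu=2kq-2\sum_{i<j}q_iq_j\ge2kq-2q^2/3\ge kq$.

Suppose some $Q$ with these ranks violates \eqref{eq:edge}, and let $Q'$ be a triple of net points within $s$ of it. Since $Q_i-Q_i'$ has rank at most $2q_i$, we get $F(Q-Q')\le72s^2q$. Therefore $kF(Q')\le(1+\sqrt{72})^2s^2kq\le100s^2\nu$. The probability that some triple of net points satisfies this is at most
\[
(C_0/s)^M(100es^2)^{\nu/2}\le(100eC_0s)^{\nu/2}=e^{-\nu/2}\le e^{-k/2}.
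\]
A union bound over at most $(k+1)^3$ choices of ranks proves \eqref{eq:edge}.

\emph{Step 2: symmetric matrices.} We use Cheeger's argument in an eigenbasis, as in \citet{hastings2007}. Given $Y$, form a graph whose $3k$ vertices are orthonormal eigenvectors of $Y_1,Y_2,Y_3$. Let $f(a)$ be the eigenvalue at vertex $a$. For $i<j$, join an eigenvector $a$ of $Y_i$ to an eigenvector $b$ of $Y_j$ with weight $w_{ab}=(a^\top G_{ij}b)^2$. Then $F(Y)=\sum w_{ab}(f(a)-f(b))^2$, summed over edges, and all weighted degrees are at most $18$. By \eqref{eq:edge}, every set of $q\le3k/2$ vertices has boundary weight at least $s^2q$.

Let $t$ be a median of $f$, and let $g$ be the positive or the negative part of $f-t$. Integrating the boundary bound over the level sets of $g^2$, and then using Cauchy--Schwarz, gives
\[
s^2\sum_ag(a)^2\le\sum w_{ab}|g(a)^2-g(b)^2|\le\Bigl(\sum w_{ab}(g(a)-g(b))^2\Bigr)^{1/2}\Bigl(36\sum_ag(a)^2\Bigr)^{1/2}.
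\]
Squaring, cancelling and adding the two parts yields
\begin{equation}\label{eq:cheeger}
F(Y)\ge\frac{s^4}{36}\sum_i\|Y_i-tI\|_F^2.
\end{equation}

\emph{Step 3: the gap.} Given a symmetric $H$, put $Y_i=O_i^\top HO_i$ and $E_i=P_i^\perp HO_i$. Then $HO_i=O_iY_i+E_i$ and $\sum_i\|E_i\|_F^2=\cE(H)/2$. Computing $O_i^\top HO_j$ in two ways gives
\[
\rho\,(Y_iG_{ij}-G_{ij}Y_j)=O_i^\top E_j-E_i^\top O_j,
\]
so $\rho^2F(Y)\le2\cE(H)$. With $t$ from \eqref{eq:cheeger},
\[
\tfrac12\|(H-tI)\Pi_S\|_F^2\le\sum_i\|(H-tI)O_i\|_F^2=\sum_i\bigl(\|E_i\|_F^2+\|Y_i-tI\|_F^2\bigr)\le\Bigl(\tfrac12+\frac{72}{\rho^2s^4}\Bigr)\cE(H).
\]
This proves the theorem with $c=s^4/145$.
\end{proof}

\begin{corollary}[Three Models Have No Ceiling]\label{cor:three}
There is an absolute constant $\eps_0>0$ with the following property. Take three models as in Theorem~\ref{thm:generic}, with $\rho=1/12$ and $d=3k$. With probability tending to one as $k\to\infty$, every nonzero $V_0$ gives $N_{\eps_0}\ge0.99\,d$, and $\err_{\eps_0}(ww^\top)\le0.01$ for every unit vector $w$.
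\end{corollary}

\begin{proof}
Here $S=\R^d$ and $\alpha=1$. Apply Theorem~\ref{thm:gap}.
\end{proof}

\begin{remark}[Why three]
To conceal part of their knowledge, the models must choose subspaces, which gives them $M$ free parameters. Consistency imposes $\nu$ constraints. Two models choosing equal ranks have $\nu=M$, and principal vectors solve the constraints exactly. Three models have $\nu\ge2M$. Removing any one model from Corollary~\ref{cor:three}, with $r=1$, lowers the elicited dimension from $0.99\,d$ to a constant.
\end{remark}

\subsection{Limits of Cooperative Protocols}

\citet{young2026} shows that adversarial incentives can obstruct the composition of knowledge, and suggests cooperative designs as a remedy. Under a weak judge, cooperation has a ceiling of its own.

\begin{proposition}[Shared Rewards]\label{prop:shared}
Suppose all agents have the same payoff function. For any number of models and any geometry, there is an $\eps$-equilibrium, without side information, confined to a subspace of dimension at most $2^{1/\eps}r$.
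\end{proposition}

\begin{proof}
We follow an improvement path, as for potential games \citep{monderer1996}. Start with constant strategies, which are confined to $U=V_0$. While some agent can gain more than $\eps$, switch it to a best response. Suppose that agent is a copy of model $i$. The law of $\Pi_Ux$ given $P_ix$ is Gaussian with mean $\Pi_UP_ix$ and a fixed covariance. So there is a best response that depends only on the projection of $x$ onto $P_iU$. The new profile is confined to $U+P_iU$, whose dimension is at most $2\dim U$. Each step raises the common payoff by more than $\eps$, so there are fewer than $1/\eps$ steps.
\end{proof}

\section{Elicitation with Short Transcripts}

The messages of forecast debate are finite but enormous. When the models have a gap, scalar predictions suffice, at the price of a mild dependence on the dimension.

\begin{theorem}[Reflection Debate]\label{thm:efficient}
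Suppose $S=\R^d$ and the models have gap $\gamma$. Put $\ell=\lceil(n/\gamma)\ln2d\rceil$. There is a zero-sum protocol in which the judge checks one number, the proposers send $O(\ell d\log 2d)$ numbers of $O(\log(1/\eps))$ bits each, and the decoder solves a least squares problem. Every $\eps$-equilibrium of this protocol satisfies
\[
\tfrac1d\,\E\|x-D\|^2=O\bigl(\ell^2\eps\log(1/\eps)\bigr).
\]
\end{theorem}

\begin{proof}
\emph{Choice of questions.} Let $X_i=2P_i-I$, and fix a unit vector $v\in V_0$. Consider an $\ell$-step walk from $v$. Each step does nothing with probability $1/2$, and otherwise applies a uniformly random $X_i$. The second moment of the walk evolves by
\[
\Psi(H)=\tfrac12H+\tfrac1{2n}\sum_iX_iHX_i.
\]
On symmetric matrices, $\Psi$ is self-adjoint and positive semidefinite. It fixes $I$, and $\ip H{H-\Psi(H)}=\cE(H)/n$. So it contracts traceless symmetric matrices by a factor $1-\gamma/n$. The endpoint $u$ therefore satisfies $\|\E uu^\top-I/d\|_F\le1/(2d)$.

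Take $M=\lceil32d\ln2d\rceil$ independent walks, with endpoints $u_1,\dots,u_M$. The matrix Chernoff bound \citep{tropp2012} concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most one. If the mean of the sum has least eigenvalue $\mu$, the sum has least eigenvalue below $\mu/2$ with probability at most $de^{-\mu/8}$. Here $\mu\ge M/(2d)$, so we can fix walks with $\sum_mu_mu_m^\top\succeq\frac M{4d}I$.

\emph{Protocol.} Let $B=\sqrt{2\ln(1/\eps)}$, and let $\operatorname{clip}$ denote truncation to $[-B,B]$. Each walk carries a number $y$, initially $\operatorname{clip}\ip vx$. At a step that applies $X_i$, proposer $i$ supplies a forecast $f$ of the current $y$, from a grid in $[-B,B]$ of spacing $2B\eps$. The number then becomes $\operatorname{clip}(2f-y)$.

All forecasts are submitted simultaneously. Critic $i$ sees those of proposer $i$, and passes or picks one of them and a sign. Its edge is $\pm(y-f)/(2B)-\eps$, and payoffs are as in forecast debate. The decoder minimizes $\sum_m(y_m-\ip{u_m}D)^2$, where $y_m$ is the final number of walk $m$.

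\emph{Analysis.} Let $\E_i$ denote expectation given $\tau_i$ and the message of proposer $i$. The proof of Lemma~\ref{lem:cal} applies with conditional means in place of conditional laws. It gives an exact equilibrium, and shows that $\E|f-\E_iy|\le18B\eps$ at every step of an $\eps$-equilibrium. Since $|f-\E_iy|\le2B$, we get $\|f-\E_iy\|_{L^2}\le6B\sqrt\eps$.

The operator $2\E_i-\mathrm{id}$ is an isometry of $L^2$, and it sends $\ip ux$ to $\ip{X_iu}x$. Clipping is $1$-Lipschitz, and it moves a standard Gaussian by at most $e^{-B^2/4}=\sqrt\eps$ in $L^2$. So if $u$ is the current position of the walk, each step increases $\|y-\ip ux\|_{L^2}$ by at most $12B\sqrt\eps+\sqrt\eps\le13B\sqrt\eps$. Hence
\[
\E\|x-D\|^2\le\frac{4d}M\sum_m\E(y_m-\ip{u_m}x)^2\le4d\,\bigl(13B(\ell+1)\bigr)^2\eps.\qedhere
\]
\end{proof}

For the triples of Corollary~\ref{cor:three}, a tolerance of order $1/(\log^2d\,\log\log d)$ thus suffices. Two models need $O(1/\sqrt d)$ when $r=1$, even with unlimited communication.

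\section{Discussion}

The subspace framework, and the idea of using a divergent model as a probe, are due to \citet{young2026}. Our results change two of its design lessons when the judge is weak. First, additional debaters need not have diminishing returns, since the third can be worth arbitrarily more than the second. Second, large angles are not enough. What matters is that no large part of the models' knowledge can be split off from the rest, consistently across all of them.

\citet{friedl2026} prove an impossibility result for ELK in a different formalization. On the positive side, \citet{qiu2026} adapt peer prediction \citep{miller2005} to the oversight of language models. In their mechanism, honesty is an equilibrium with maximal payoff. Our guarantee concerns all approximate equilibria, including those in which the models coordinate on irrelevant information, the failure emphasized by \citet{gao2016}.

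The closest mathematical work is in game theory. \citet{abreu1992} showed that the private information a mechanism can separate in all equilibria is governed by hierarchies of beliefs. Corollary~\ref{cor:exact} is the Gaussian form of that principle. Games that reward iterated forecasts appear in \citet{gossner2001}, \citet{dekel2006} and \citet{bergemann2024}. \citet{gensbittel2019} construct information structures in which beliefs of arbitrarily high order change the value of a bounded zero-sum game by a constant. They also show that approximately conditionally independent signals have little value in such games, which is the idea behind the second half of Lemma~\ref{lem:ignore}. Having one party state probabilities that another challenges is also the format of prover-estimator debate \citep{browncohen2025}, and comparing two posterior samples is a standard device in Bayesian inference. To our knowledge, the dimension-free characterization by commutators, the two-model ceiling, and its removal by a third model are new.

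\citet{goel2025} find that similar models oversee one another poorly. Our results suggest a further quantity to measure. The gap $\gamma$ depends only on the cross-covariances of the models' whitened representations, so estimating it requires no labels.

\section*{Limitations}

The world is Gaussian and knowledge is linear, although strategies and protocols are unrestricted. The threshold between two and three models is a fact about subspaces. In view of the two-player examples of \citet{gensbittel2019}, we do not expect the ceiling to hold for arbitrary information structures. We have not tested whether real models have a gap.

The decoder needs to know the geometry, including the direction $w$ of the quantity it reports. We therefore address the incentive problem in ELK, and leave aside the problem of identifying which direction represents a human concept. Our protocols also need two instances of each model with identical information, and proposers who cannot communicate while they answer.

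We study equilibria and make no claim that training finds one. Approximate equilibrium is measured in expectation, so a rare set of inputs can remain concealed. Proposition~\ref{prop:shared} concerns equilibria of a shared reward and says nothing about its global maximizers.

The protocol that works at constant tolerance is an existence result. Its message space grows as a tower of exponentials, its decoder comes from a minimax argument, and the constant $\eps_0$ is very small. Whether constant tolerance is possible with polynomial communication remains open. The general lower bound in Theorem~\ref{thm:main}(ii) needs $\sigma$-independence and side information, and we do not know whether the logarithmic factors between our bounds can be removed.

\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{abreu1992}
Dilip Abreu and Hitoshi Matsushima. 1992. Virtual implementation in iteratively undominated strategies: Incomplete information. Working paper, Princeton University.

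\bibitem[Bergemann et~al.(2024)]{bergemann2024}
Dirk Bergemann, Stephen Morris, and Rafael Veiel. 2024. A strategic topology on information structures. arXiv:2411.09149.

\bibitem[Brown-Cohen et~al.(2025)]{browncohen2025}
Jonah Brown-Cohen, Geoffrey Irving, and Georgios Piliouras. 2025. Avoiding obfuscation with prover-estimator debate. arXiv:2506.13609.

\bibitem[Christiano et~al.(2021)]{christiano2021}
Paul Christiano, Ajeya Cotra, and Mark Xu. 2021. Eliciting latent knowledge: How to tell if your eyes deceive you. Alignment Research Center.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
Kenneth Davidson and Stanis{\l}aw Szarek. 2001. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, pages 317--366.

\bibitem[Fan(1953)]{fan1953}
Ky Fan. 1953. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47.

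\bibitem[Friedl et~al.(2026)]{friedl2026}
Korbinian Friedl, Francis Rhys Ward, Paul Yushin Rapoport, Tom Everitt, and Jonathan Richens. 2026. The impossibility of eliciting latent knowledge. arXiv:2606.12268.

\bibitem[Gao et~al.(2016)]{gao2016}
Alice Gao, James Wright, and Kevin Leyton-Brown. 2016. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042.

\bibitem[Gensbittel et~al.(2019)]{gensbittel2019}
Fabien Gensbittel, Marcin Peski, and J\'er\^ome Renault. 2019. Value-based distance between the information structures. arXiv:1908.01008.

\bibitem[Goel et~al.(2025)]{goel2025}
Shashwat Goel et al. 2025. Great models think alike and this undermines AI oversight. In \emph{International Conference on Machine Learning}.

\bibitem[Gossner and Mertens(2001)]{gossner2001}
Olivier Gossner and Jean-Fran\c{c}ois Mertens. 2001. The value of information in zero-sum games. Working paper.

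\bibitem[Hastings(2007)]{hastings2007}
Matthew Hastings. 2007. Random unitaries give quantum expanders. \emph{Physical Review A}, 76:032315.

\bibitem[Irving et~al.(2018)]{irving2018}
Geoffrey Irving, Paul Christiano, and Dario Amodei. 2018. AI safety via debate. arXiv:1805.00899.

\bibitem[Milgrom and Weber(1985)]{milgrom1985}
Paul Milgrom and Robert Weber. 1985. Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research}, 10:619--632.

\bibitem[Miller et~al.(2005)]{miller2005}
Nolan Miller, Paul Resnick, and Richard Zeckhauser. 2005. Eliciting informative feedback: The peer-prediction method. \emph{Management Science}, 51:1359--1373.

\bibitem[Monderer and Shapley(1996)]{monderer1996}
Dov Monderer and Lloyd Shapley. 1996. Potential games. \emph{Games and Economic Behavior}, 14:124--143.

\bibitem[Qiu et~al.(2026)]{qiu2026}
Tianyi Alex Qiu, Micah Carroll, and Cameron Allen. 2026. Truthfulness despite weak supervision: Evaluating and training LLMs using peer prediction. arXiv:2601.20299.

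\bibitem[Szarek(1982)]{szarek1982}
Stanis{\l}aw Szarek. 1982. Nets of Grassmann manifold and orthogonal group. In \emph{Proceedings of the Research Workshop on Banach Space Theory}, pages 169--185. University of Iowa.

\bibitem[Tropp(2012)]{tropp2012}
Joel Tropp. 2012. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

\bibitem[Young(2026)]{young2026}
Robin Young. 2026. Knowledge divergence and the value of debate for scalable oversight. arXiv preprint, March 2026.

\end{thebibliography}

\end{document}
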